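# The Minimum Size of an Exact Bilevel Decomposition

Claude

*Autonomous unpublished manuscript*

Bilevel decomposition replaces a design problem in which $N$ disciplines share $n$ global variables by a master problem that minimizes a sum of $N$ functions, each computed by one discipline. When the strong linear independence constraint qualification fails, the usual master problems are nonsmooth, degenerate, or correct only in the limit of a penalty or barrier parameter. We determine the cost of removing all three difficulties.

Consider a minimizer satisfying linear independence, strict complementarity and second order sufficiency. Let $k\le n$ be the rank deficiency of the active constraints with respect to the local variables. Consider master problems that are twice continuously differentiable in their variables and the data, have a nondegenerate unconstrained minimizer, and return the solution and optimal value of nearby problems. We prove that the smallest one has exactly $n+(N-1)k$ variables, and we construct it from two subproblems per discipline with fixed penalty parameters.

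If only the solution must be correct, then under a constant rank assumption at least $n+(N-1)\min\{k,n-k\}$ variables are needed. This bound is attained when $k\le n/2$ or the active constraints are affine. If the master problem may seek a saddle point, $n+k$ variables suffice.

**Key words.** Decomposition algorithms, bilevel programming, exact penalty functions, lower bounds, multidisciplinary design optimization (MDO).

## 1 Introduction

In multidisciplinary design optimization (MDO), several groups design one system, and each keeps control of its own model and software [14]. A *bilevel decomposition* respects this arrangement. A master problem proposes values of a few variables, each discipline answers by solving a subproblem, and the master adds the answers. One would like the master problem to be small, smooth, nondegenerate and equivalent to the original problem. A standard unconstrained solver could then find the design at a superlinear rate.

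This is possible under the strong linear independence constraint qualification (SLICQ), which requires the active constraints to be independent with respect to the local variables alone [19, 6]. The SLICQ fails when a discipline restricts the shared variables at the solution, for instance through an active bound on one of them. Collaborative optimization [3] admits such problems, but its master problem is degenerate [2].

DeMiguel and Murray [5] proposed two smooth and nondegenerate formulations that need only the ordinary linear independence constraint qualification (LICQ). In both, the design is recovered only as a parameter tends to its limit. Lou, Luo, Wächter and Wei [12] recently obtained superlinear convergence without the SLICQ by extrapolating along a sequence of barrier master problems. Methods such as progressive hedging [17] and ALADIN [11] avoid the limit by updating multipliers for all of the coupling equations, but they do not minimize a fixed master function.

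In this paper we ask whether a single master problem with all of the desired properties exists, and how small it can be. The answer depends on one integer, the *defect* $k$, which counts the ranks by which the SLICQ fails. Our results concern a nondegenerate minimizer and the problems near it. They apply to master functions that are sums of disciplinary terms.

- **Exact solution and value.** Suppose the terms are smooth in the master variables and the data, and the master has a nondegenerate unconstrained minimizer. If it returns the correct solution and optimal value, its minimum number of variables is $n+(N-1)k$. Each lost rank thus costs $N-1$ variables, and the global variables alone suffice if and only if the SLICQ holds.
- **Exact solution only.** Under a constant rank assumption, such a master needs at least $n+(N-1)\min\{k,n-k\}$ variables even if its optimal value is arbitrary. This is sharp when $k\le n/2$ or the active constraints are affine.
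- **Saddle points.** If the master may seek a saddle point, $n+k\le 2n$ variables suffice for every $N$.
- **Inexact formulations.** Let $k\ge1$. A minimization master with fewer than $n+(N-1)k$ variables, a continuously varying minimizer, and curvature at most $\Gamma$ with respect to translations of the data errs by at least $c/(1+\Gamma)$ in the solution or the value. The inexact penalty decomposition of [5] attains this order.

Several earlier ideas enter our arguments. Smooth exact penalty functions go back to Fletcher [10] and Di Pillo and Grippo [7]. They contain squared norms or products of the total gradient, and so are not sums over disciplines. The Douglas–Rachford envelope [20] is a related exact reformulation for two functions, one of which is smooth. We measure inconsistency by a difference of two regularized optimal values, as in the D-gap function [21]. Mixing targets with prices is classical in linear programming [16].

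Our lower bounds use mixed second derivatives, as Abelson [1] did for information transfer, and an exchange of data between two problems, as in the theory of message spaces [15]. The closest results we know are the minimal lifting theorems of Ryu [18] and Malitsky and Tam [13]. These concern fixed point iterations built linearly from one evaluation of each resolvent. Here the disciplines may perform arbitrary nonlinear computations, and the bounds hold near each individual problem.

Section 2 states the problem and Section 3 defines exact decompositions. Section 4 gives the constructions. Section 5 proves the lower bounds and summarizes the results. Section 6 works out an example.

## 2 Problem Statement

As in [5], we consider the quasi-separable MDO problem

$$\min_{x,y_1,\dots,y_N}\ \sum_{i=1}^N F_i(x,y_i)\quad\text{s.t.}\quad c_i(x,y_i)\ge0,\quad i=1:N, \tag{1}$$

with $N\ge2$, global variables $x\in\mathbb R^n$ and local variables $y_i\in\mathbb R^{n_i}$. All functions are three times continuously differentiable.

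Throughout, $(x^*,y^*)$ is a *nondegenerate* minimizer: it satisfies the LICQ, strict complementarity and the second order sufficient conditions (Appendix A). Its multipliers are $\mu_i^*$. We choose the origin so that $x^*=0$.

### 2.1 The defect

Let $\hat c_i$ be the active constraints of discipline $i$. Let $A_i=\nabla_x\hat c_i$ and $B_i=\nabla_{y_i}\hat c_i$ be their Jacobians at the minimizer. Define

$$k_i=\dim\ker B_i^T,\qquad W_i=A_i^T\ker B_i^T\subset\mathbb R^n,\qquad k=\sum_i k_i,\qquad W=\sum_iW_i .$$

We call $k$ the *defect*. The SLICQ is the condition $k=0$.

The LICQ says that the equations $B_i^T\psi_i=0$ for all $i$ and $\sum_iA_i^T\psi_i=0$ force $\psi=0$. Hence $\dim W_i=k_i$, the sum defining $W$ is direct, and $k\le n$. We write $P_i:W\to W_i$ for the associated projections, and $W_{-j}=\bigoplus_{i\ne j}W_i$.

The equation $A_i\zeta+B_i\tau_i=0$ can be solved for $\tau_i$ if and only if $\zeta\in W_i^\perp$. Thus $W^\perp$ is the projection of the tangent space of (1) onto the global variables.

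Let $Q_i$ be the quadratic form of the Hessian of $F_i-(\mu_i^*)^Tc_i$ at the minimizer. The second order conditions read

$$\sum_iQ_i(\zeta,\tau_i)>0\quad\text{if }(\zeta,\tau)\ne0\text{ and }A_i\zeta+B_i\tau_i=0\text{ for all }i. \tag{2}$$

### 2.2 Nearby problems

For one fixed problem, $\|z-x^*\|^2$ is a trivially exact master function. A decomposition is meaningful only if it stays correct when one discipline changes its data without informing the others.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $2Nn$. Given a *shift* $a_i\in\mathbb R^n$ and $h_i\in\mathcal P$, we replace the objective and constraints of discipline $i$ by

$$F_i(x-a_i,y_i)+h_i(x-a_i),\qquad c_i(x-a_i,y_i)\ge0 .$$

Write $\theta_i=(a_i,h_i)$ and $\theta=(\theta_1,\dots,\theta_N)$. A linear function $h_i(x)=b_i^Tx$ is called a *tilt* and is identified with $b_i$.

By Theorem A.1, for small $\theta$ the minimizer continues to a nondegenerate minimizer $(x(\theta),y(\theta))$, with multipliers $\mu_i(\theta)$ and value $v(\theta)$. Let $\nu_i(\theta)=\nabla_xF_i+\nabla h_i-(\nabla_xc_i)^T\mu_i$, evaluated there. Then

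$$\sum_i\nu_i=0,\qquad \nabla_{a_i}v=-\nu_i,\qquad \partial_{h_i}v\,[g]=g(x(\theta)-a_i)\quad(g\in\mathcal P). \tag{3}$$

We write $W_i(\theta)$ and $W(\theta)$ for the subspaces of Section 2.1 at this minimizer. A dot denotes the derivative along a direction $\dot\theta$.

**Lemma 2.1** *The following hold for small $\theta$.*

1. *If all shifts equal $a$ and every $h_j$ is a tilt $b_j\in W$, then*
$$x(\theta)=a,\qquad v(\theta)=v(0),\qquad \nu_i(\theta)=\nu_i(0)+b_i-P_i\sum_jb_j .$$
2. *If $\omega\in W_i(\theta)$, then $\omega^T\dot x=\omega^T\dot a_i$.*
3. *There is a continuous symmetric matrix function $S(\theta)$, with range $W(\theta)^\perp$, such that $\dot x=-S(\theta)\nabla g(x(\theta)-a_j)$ when the only variation is $\dot h_j=g$.*

**Proof:** For Part 1, choose $\psi_i\in\ker B_i^T$ with $A_i^T\psi_i=P_i\sum_jb_j$, and add $\psi_i$ to the active multipliers. The point $(a,y^*)$ then satisfies the KKT conditions, and local uniqueness gives the claim.

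For Part 2, differentiate the active constraints to obtain $A_i(\dot x-\dot a_i)+B_i\dot y_i=0$, with the Jacobians taken at $\theta$. Then multiply by a vector of $\ker B_i^T$.

For Part 3, let the columns of $Y$ be a basis of the tangent space that depends continuously on $\theta$. Let $Y_x$ be its first $n$ rows and $\mathcal L$ the Lagrangian. Theorem A.1 gives the formula with $S=Y_x(Y^T\nabla^2\mathcal L\,Y)^{-1}Y_x^T$. This matrix has the same range as $Y_x$, namely $W(\theta)^\perp$. ∎

## 3 Decomposition Algorithms

### 3.1 Bilevel decomposition algorithms

The simplest bilevel algorithm fixes $x=z$, lets each discipline minimize over $y_i$, and minimizes the sum of the optimal values over the *target* $z$. If $k>0$, these values need not be smooth, or even finite, near $x^*$.

Inexact penalty decomposition (IPD) [5] minimizes $\sum_iF_i^*(\gamma,z)$ instead, where

$$F_i^*(\gamma,z)=\min_{x_i,y_i}\{F_i(x_i,y_i)+\gamma\|x_i-z\|^2:\ c_i(x_i,y_i)\ge0\}. \tag{4}$$

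For large $\gamma$, this master problem is smooth near its minimizer and nondegenerate. Its error is $O(1/\gamma)$ and in general nonzero.

### 3.2 Exact decompositions

We keep the additive form of these master problems and allow their terms to be computed in any way.

**Definition 3.1** A *decomposition of size $d$ and index $q$* consists of a point $w^*\in\mathbb R^d$, twice continuously differentiable functions $\phi_i(\theta_i,w)$ defined near $(0,w^*)$, and a continuously differentiable map $\pi$ from a neighborhood of $w^*$ to $\mathbb R^n$. The master function

$$\Psi(\theta,w)=\sum_{i=1}^N\phi_i(\theta_i,w) \tag{5}$$

must satisfy $\nabla_w\Psi(0,w^*)=0$. Its Hessian $\nabla_{ww}^2\Psi(0,w^*)$ must be nonsingular, with $q$ negative eigenvalues.

The map $\pi$ reads off the targets. Index zero means that the master has a nondegenerate unconstrained minimizer. The implicit function theorem gives a continuously differentiable trajectory $w(\theta)$ of stationary points with $w(0)=w^*$.

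**Definition 3.2** A decomposition is *exact* if $\pi(w(\theta))=x(\theta)$ for all small $\theta$. It is *fully exact* if, in addition, $\Psi(\theta,w(\theta))=v(\theta)$.

The functions $\phi_i$ and $\pi$ may be designed with complete knowledge of the unperturbed problem. A term belonging to the master itself can be absorbed into $\phi_1$. The required smoothness in $\theta_i$ holds whenever $\phi_i$ is a smooth function of the solutions and values of nondegenerate subproblems with smooth data.

The definition also covers constrained master problems whose constraints have the form (5). If such a problem has $d$ variables and a nondegenerate minimizer with $q$ active constraints, its Lagrangian is a decomposition of size $d+q$ and index $q$.

## 4 Penalty Difference Decomposition

In this section we construct a fully exact decomposition of index zero, which we call Penalty Difference Decomposition (PDD). We formulate it, prove its equivalence and nondegeneracy, and deduce local convergence. We then give two variants.

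### 4.1 Problem formulation

Choose $U\in\mathbb R^{n\times p}$ such that

$$U^T\text{ is injective on }W. \tag{6}$$

The choice $U=I$ needs no knowledge of the solution. The smallest choice has $p=k$, and almost every $n\times k$ matrix satisfies (6).

Each discipline may leave the target along the columns of $U$, at a price $\lambda_i\in\mathbb R^p$:

$$M_i^\gamma(z,\lambda_i)=\min_{s_i,y_i}\ F_i(z+Us_i,y_i)+\lambda_i^Ts_i+\gamma\|s_i\|^2\quad\text{s.t.}\quad c_i(z+Us_i,y_i)\ge0. \tag{7}$$

Unless stated otherwise, we take the local minimizer near $(0,y_i^*)$. The PDD master problem is

$$\min_{z,\lambda_1,\dots,\lambda_{N-1}}\ \Psi=\sum_{i=1}^N\Big[M_i^{2\gamma}+\rho\big(M_i^{2\gamma}-M_i^\gamma\big)\Big](z,\lambda_i),\qquad \lambda_N=-\sum_{i<N}\lambda_i. \tag{8}$$

It is unconstrained and has $n+(N-1)p$ variables. We set $\pi(w)=z$. Both $\gamma$ and $\rho$ remain fixed.

The idea is that a discipline which agrees with the target is indifferent to a doubling of the penalty parameter. The difference in (8) therefore penalizes disagreement. For $U=I$,

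$$M_i^\gamma(z,\lambda)=F_i^*\big(\gamma,z-\lambda/(2\gamma)\big)-\|\lambda\|^2/(4\gamma),$$

so the disciplines can reuse their IPD codes.

### 4.2 Algorithm statement

By Theorem A.1, at a nondegenerate solution of (7) with multipliers $\mu_i$,

$$\nabla_zM_i^\gamma=\nabla_xF_i-(\nabla_xc_i)^T\mu_i,\qquad\nabla_{\lambda_i}M_i^\gamma=s_i. \tag{9}$$

The master gradient therefore requires no second derivatives. The algorithm has a single loop.

> **Initialization:** choose $U$, $\gamma$, $\rho$, a starting point $w$ and a Hessian approximation.
>
> **repeat**
> 1. **Function evaluation:** each discipline solves (7) with $\gamma$ and with $2\gamma$. Compute $\Psi$ and $\nabla\Psi$ from (8) and (9).
> 2. **Master step:** update the BFGS approximation (after the first iteration) and take a quasi-Newton step in $w$.
>
> **until** $\|\nabla\Psi\|$ is below the tolerance.

### 4.3 Mathematical equivalence and nondegeneracy

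Set $\lambda_i(\theta)=-U^T\nu_i(\theta)$ and $\lambda_i^*=\lambda_i(0)$. These prices sum to zero by (3). Let $w^*$ consist of $x^*$ and $\lambda_1^*,\dots,\lambda_{N-1}^*$.

**Lemma 4.1** *Suppose $U^T$ is injective on $W_i$, and let $\gamma$ be sufficiently large. Then $(0,y_i^*)$ is a nondegenerate minimizer of (7) at $(x^*,\lambda_i^*)$, and $M_i^\gamma$ is three times continuously differentiable in $(\theta_i,z,\lambda_i)$ nearby. For small $\theta$, the solution of the perturbed subproblem at $(x(\theta),\lambda_i(\theta))$ is $(0,y_i(\theta))$, with multipliers $\mu_i(\theta)$.*

**Proof:** The stated points satisfy the KKT conditions of (7) by the definition of $\lambda_i(\theta)$. Strict complementarity is inherited from (1).

The active Jacobian is $(A_iU,\ B_i)$. If $B_i^T\psi=0$ and $U^TA_i^T\psi=0$, then $A_i^T\psi=0$ by injectivity, and $\psi=0$ by the LICQ for (1). So the LICQ holds for (7).

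By (2), the Hessian of the Lagrangian is positive on nonzero tangent directions whose $s_i$ component vanishes. Lemma A.2 gives the second order conditions for large $\gamma$. The remaining claims follow from Theorem A.1 and its local uniqueness statement. ∎

By Theorem A.1, the Hessian of $M_i^\gamma$ at $(x^*,\lambda_i^*)$ has the quadratic form

$$m_i^\gamma(\zeta,\eta_i)=\min_{\sigma,\tau}\big\{Q_i(\zeta+U\sigma,\tau)+2\eta_i^T\sigma+2\gamma\|\sigma\|^2:\ A_i(\zeta+U\sigma)+B_i\tau=0\big\}. \tag{10}$$

**Theorem 4.2** *Let (6) hold and fix a sufficiently large $\gamma$. For all sufficiently large $\rho$, PDD is a fully exact decomposition of size $n+(N-1)p$ and index zero.*

**Proof:** At $z=x(\theta)$ and $\lambda_i=\lambda_i(\theta)$, both subproblems of discipline $i$ have the solution given in Lemma 4.1. Hence $\Psi=v(\theta)$ there. By (9), the gradient with respect to the prices vanishes, and the gradient with respect to $z$ is $\sum_i\nu_i=0$. It remains to show that the Hessian at $\theta=0$ is positive definite.

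Take a direction $(\zeta,\eta)$ with $\sum_i\eta_i=0$, and let $(\sigma_i,\tau_i)$ attain $m_i^{2\gamma}(\zeta,\eta_i)$. Using this pair as a trial point in $m_i^\gamma$ gives

$$\sum_i(m_i^{2\gamma}-m_i^\gamma)\ge2\gamma\sum_i\|\sigma_i\|^2\ge0 .$$

By Lemma A.2, it suffices to show that $\sum_im_i^{2\gamma}>0$ at every nonzero direction where the left side vanishes.

At such a direction all $\sigma_i$ are zero, so $\sum_im_i^{2\gamma}=\sum_iQ_i(\zeta,\tau_i)$. By (2), this is positive unless $\zeta=0$ and all $\tau_i=0$. In that case, the optimality conditions of (10) give $\eta_i=U^T\omega_i$ for some $\omega_i\in W_i$. Then $U^T\sum_i\omega_i=0$, so $\sum_i\omega_i=0$ by (6). The sum of the $W_i$ is direct, so every $\omega_i$ vanishes. Thus the direction is zero. ∎

With $U=I$, the equivalence extends to global minimizers.

**Theorem 4.3** *Let $U=I$. Suppose the sets $\{(x,y_i):c_i(x,y_i)\ge0\}$ are compact and $(x^*,y^*)$ is the unique global minimizer of (1). Let the subproblems be solved globally. Fix a sufficiently large $\gamma$ and a compact set $\mathcal W\ni w^*$. For all sufficiently large $\rho$, the point $w^*$ is the unique global minimizer of (8) over $\mathcal W$.*

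**Proof:** By Lemma 4.1, there is an open neighborhood in which $(0,y_i^*)$ is the strict minimizer of (7) at $w^*$ for all large $\gamma$. At feasible points outside it with $s_i=0$, the objective is strictly larger, because (1) has a unique global minimizer. By Lemma A.2, $(0,y_i^*)$ is the unique global minimizer for large $\gamma$.

By compactness, global subproblem minimizers for $w$ near $w^*$ lie near this point. By the LICQ and Theorem A.1 they coincide with the local minimizers. Theorem 4.2 therefore applies.

The function $\Delta=\sum_i(M_i^{2\gamma}-M_i^\gamma)$ is continuous and nonnegative, and it vanishes at $w^*$. Hence $w^*$ is the strict minimizer of $\Psi$ in one open neighborhood for all large $\rho$. To apply Lemma A.2 to the rest of $\mathcal W$, we show that $\sum_iM_i^{2\gamma}>v(0)$ at every $w\ne w^*$ with $\Delta(w)=0$.

Let $(s_i,y_i)$ attain $M_i^{2\gamma}$ at a zero of $\Delta$. Since $\Delta\ge\gamma\sum_i\|s_i\|^2$, all $s_i$ vanish. So $(z,y)$ is feasible for (1), and $\sum_iM_i^{2\gamma}\ge v(0)$.

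Equality forces $(z,y)=(x^*,y^*)$. In that case the subproblem multipliers are multipliers for (1), because the prices sum to zero. They therefore equal $\mu_i^*$, which gives $\lambda_i=\lambda_i^*$ and $w=w^*$. ∎

### 4.4 Local convergence

**Theorem 4.4** *Fix $U$, $\gamma$ and $\rho$ as in Theorem 4.2. Started near $w^*$, Newton's method on (8) converges Q-quadratically to $w^*$. The BFGS method with unit steps converges Q-superlinearly if, in addition, its initial matrix is near $\nabla^2\Psi(w^*)$. All subproblems encountered are nondegenerate. The targets and local variables converge to $(x^*,y^*)$ at the corresponding R-rate.*

**Proof:** Near $w^*$, the Hessian of $\Psi$ is Lipschitz continuous and positive definite. These are the hypotheses of the local convergence theorems for Newton's method and BFGS [4]. By Lemma 4.1 and Theorem A.1, the subproblem solutions are nondegenerate and Lipschitz continuous in $w$. ∎

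### 4.5 Two variants

Now let each discipline use its own matrix $U_i\in\mathbb R^{n\times k_i}$ in (7), with $U_i^T$ injective on $W_i$. The range of $U_i$ is a complement of $W_i^\perp$. Hence the constraint in (10) determines $\sigma=R_i\zeta$, for a matrix $R_i$ with kernel $W_i^\perp$.

**Theorem 4.5** *For large $\gamma$, the function $\sum_iM_i^\gamma(z,\lambda_i)$, with unrestricted prices $\lambda_i\in\mathbb R^{k_i}$, is a fully exact decomposition of size $n+k$ and index $k$.*

**Proof:** Stationarity and the value follow from Lemma 4.1 and (9), as before. Stack the $R_i$ into a $k\times n$ matrix $R$. Its kernel is $W^\perp$, so it has rank $k$.

By (10), the Hessian has the quadratic form $\zeta^TJ\zeta+2\eta^TR\zeta$, where $J=\sum_i\nabla^2_{zz}M_i^\gamma$. By (2), $J$ is positive definite on $\ker R$. A KKT matrix with these properties has $n$ positive and $k$ negative eigenvalues. ∎

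**Theorem 4.6** *If the active constraints are affine, there is an exact decomposition of size $n+(N-1)(n-k)$ and index zero.*

**Proof:** Let the columns of $T$ be a basis of $W^\perp$. Affine active constraints force $s_i=R_i(z-a_i)$ in the perturbed subproblem. Since $R_iT=0$, equation (9) shows that $T^T\nabla_zM_i^\gamma$ does not depend on $\lambda_i$.

Introduce master variables $\beta_i\in\mathbb R^{n-k}$ with $\sum_i\beta_i=0$, and set

$$\phi_i=\|R_i(z-a_i)\|^2+\|T^T\nabla_zM_i^\gamma(z,\lambda_i^*)-\beta_i\|^2 .$$

By Lemma 4.1, all residuals vanish at $z=x(\theta)$ and $\beta_i=T^T\nu_i(\theta)$.

Suppose the Jacobian of the residuals at $\theta=0$ annihilates $(\zeta,\dot\beta)$. The first residuals give $\zeta\in W^\perp$. Summing the second residuals gives $T^TJ\zeta=0$. Thus $\zeta=0$, and then $\dot\beta=0$. The Hessian of $\sum_i\phi_i$ is therefore positive definite. ∎

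## 5 Lower Bounds

We now bound the size of an arbitrary decomposition. The inverse of the master Hessian defines a bilinear form, and we show that exactness forces the disciplines to occupy mutually orthogonal subspaces. Section 5.4 then gives a different argument that needs less regularity.

### 5.1 Notation

Fix an exact decomposition. At $(\theta,w(\theta))$, set

$$H=\nabla^2_{ww}\Psi,\qquad G_i=\partial_{\theta_i}\nabla_w\phi_i,\qquad Z=(D\pi)^T,\qquad\langle f,f'\rangle=f^TH^{-1}f'.$$

In $\mathbb R^d$, orthogonality always refers to this nondegenerate form. Since $\dot w=-H^{-1}\sum_iG_i\dot\theta_i$, exactness gives

$$\omega^T\dot x=-\Big\langle Z\omega,\sum_iG_i\dot\theta_i\Big\rangle\qquad(\omega\in\mathbb R^n). \tag{11}$$

A common shift of all disciplines moves $x(\theta)$ in any prescribed direction. Hence $Z$ has rank $n$.

Let $V(\theta)=\Psi(\theta,w(\theta))$. Then $\partial_{\theta_i}V=\partial_{\theta_i}\phi_i(\theta_i,w(\theta))$, which is continuously differentiable. It depends on the other disciplines only through $w(\theta)$. Therefore

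$$\partial_{\theta_i}\partial_{\theta_j}V\,[\dot\theta_i,\dot\theta_j]=-\langle G_i\dot\theta_i,G_j\dot\theta_j\rangle\qquad(i\ne j). \tag{12}$$

**Lemma 5.1** *If $K_1,\dots,K_m\subset\mathbb R^d$ are mutually orthogonal subspaces, then*

$$\dim\sum_jK_j\ge\sum_j\dim K_j-(m-1)q .$$

**Proof:** The form vanishes identically on $K_j\cap(K_1+\dots+K_{j-1})$. It is positive definite on some subspace of dimension $d-q$, so this intersection has dimension at most $q$. Now add the subspaces one at a time. ∎

### 5.2 Fully exact decompositions

**Theorem 5.2** *Every fully exact decomposition of size $d$ and index $q$ satisfies*

$$d\ge n+(N-1)(k-q)\qquad\text{and}\qquad d\ge n+k-\min_jk_j .$$

**Proof:** We work at $\theta=0$. Give discipline $j$ the tilt $tb$, with $b\in W_{-j}$, and leave all other data unchanged. By Lemma 2.1 and (3), $x$ and $\partial_{h_i}v$ do not depend on $t$. For $i\ne j$, the derivative of $\nabla_{a_i}v$ with respect to $t$ is $P_ib$.

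Put $f_j(b)=G_j(0,b)$. Since $V=v$, equations (11) and (12) give, for $i\ne j$,

$$f_j(b)\perp\operatorname{range}Z,\qquad f_j(b)\perp G_i(0,g),\qquad\langle G_i(\dot a,0),f_j(b)\rangle=-\dot a^TP_ib .$$

The last identity shows that $f_j$ is injective on $W_{-j}$. So $K_j=f_j(W_{-j})$ has dimension $k-k_j$. The first two identities show that the $K_j$ are mutually orthogonal and lie in a space of dimension $d-n$.

Their dimensions sum to $(N-1)k$, so Lemma 5.1 gives the first bound. A single $K_j$ gives the second. ∎

### 5.3 Exact decompositions

When $V$ is unrelated to $v$, the left side of (12) is unknown. We use instead the fact that a discipline must respond to the gradient of its objective at a moving point. Derivatives at distinct points are independent functionals, and a space of dimension $d$ cannot contain many of them.

**Theorem 5.3** *Suppose each $\nabla_{y_i}\hat c_i$ has constant rank near $(x^*,y_i^*)$, and let $\kappa=\min\{k,n-k\}$. Every exact decomposition of size $d$ and index $q$ satisfies*

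$$d\ge n+(N-1)(\kappa-q).$$

**Proof:** We know that $d\ge n$, and the claimed bound is at most $Nn$. So we may assume $0<k<n$ and $d<Nn$. By the rank assumption, $\dim W_i(\theta)=k_i$ for small $\theta$.

*Step 1: choice of $\theta$.* Define

$$E_j=G_j(\{0\}\times\mathcal P),\qquad O_j=\sum_{l\ne j}\operatorname{range}G_l,\qquad \ell_j(\theta)=\partial_{h_j}V(\theta)\in\mathcal P^* .$$

For $f\in\mathbb R^d$, let $\Lambda_jf$ be the functional $g\mapsto\langle G_j(0,g),f\rangle$. By (12), the derivative of $\ell_j$ with respect to $\theta_{-j}=(\theta_l)_{l\ne j}$ has range $\mathcal R_j=\Lambda_jO_j$. Counting the ranks of these pairings gives

$$\dim\Lambda_j\mathbb R^d=\dim E_j,\qquad\dim\mathcal R_j=\dim E_j-\dim(E_j\cap O_j^\perp). \tag{13}$$

By (11) and Part 3 of Lemma 2.1,

$$\mathcal D_j:=\Lambda_j\operatorname{range}Z=\{g\mapsto\tau^T\nabla g(x(\theta)-a_j):\ \tau\in W(\theta)^\perp\}.$$

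This space has dimension $n-k$.

Both $\mathcal R_j$ and $\mathcal R_j+\mathcal D_j$ are ranges of continuous matrix functions of $\theta$. In a small open neighborhood of zero, choose $\theta$ to maximize the sum of these $2N$ ranks. Rank is lower semicontinuous, so each of them is constant near this $\theta$. Hence $\dim(\mathcal R_j\cap\mathcal D_j)$ is also constant nearby. We work at this $\theta$ from now on, and take $W$, $W_{-j}$ and $P_i$ there.

*Step 2: disciplines of the first kind.* Suppose $\mathcal R_j\cap\mathcal D_j=\{0\}$. Both spaces lie in $\Lambda_j\mathbb R^d$. By (13), the space

$$K_j=E_j\cap O_j^\perp$$

has dimension at least $n-k$.

*Step 3: disciplines of the second kind.* Suppose $\mathcal R_j\cap\mathcal D_j\ne\{0\}$. We claim that

$$\operatorname{range}Z\subset E_j+O_j^\perp. \tag{14}$$

Let $f=\sum_{l\ne j}G_l\dot\theta_l$ belong to $O_j\cap E_j^\perp$. Then $\dot\theta_{-j}$ lies in the kernel of the derivative of $\theta_{-j}\mapsto\ell_j$. This map has constant rank. By the rank theorem, there is a continuously differentiable curve through $\theta$ with this tangent, along which $\theta_j$ and $\ell_j$ are constant. The space $\mathcal R_j$ is also constant along the curve, because it is the tangent space of the local image manifold at the fixed point $\ell_j$.

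At every point of the curve, this fixed space contains a functional $g\mapsto\tau^T\nabla g(\xi)$ with $\tau\ne0$ and $\xi=x-a_j$. Suppose $\xi$ took $d+1$ distinct values $\xi_0,\dots,\xi_d$, with corresponding vectors $\tau_0,\dots,\tau_d$. The polynomials

$$g_r(x)=\tau_r^T(x-\xi_r)\prod_{t\ne r}\|x-\xi_t\|^2,\qquad r=0:d,$$

have degree $2d+1\le2Nn$. The $t$th functional is nonzero on $g_r$ exactly when $t=r$. The $d+1$ functionals would thus be independent, contradicting $\dim\mathcal R_j\le d$.

So $x$ takes finitely many values on the curve and is constant by continuity. By (11), $f\perp\operatorname{range}Z$. We have shown that $O_j\cap E_j^\perp\subset(\operatorname{range}Z)^\perp$. Taking orthogonal complements proves (14).

By (14), there is a linear map $e_j:W_{-j}\to E_j$ with $Z\omega-e_j(\omega)\in O_j^\perp$. Equation (11) and Part 2 of Lemma 2.1 give

$$\Big\langle e_j(\omega),\sum_{l\ne j}G_l\dot\theta_l\Big\rangle=-\sum_{l\ne j}(P_l\omega)^T\dot a_l .$$

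Hence $e_j$ is injective, and its range is orthogonal to $E_l$ for $l\ne j$. Set $K_j=e_j(W_{-j})$, which has dimension $k-k_j$.

*Step 4: counting.* For either kind, $K_j\subset E_j$ and $K_j\perp E_l$ when $l\ne j$. So the $K_j$ are mutually orthogonal.

If $l$ is of the second kind and $j\ne l$, then $K_j$ lies in $O_l$ and is orthogonal to $E_l$. By (14), it is orthogonal to $\operatorname{range}Z$. We apply Lemma 5.1 in three cases.

- *At least two disciplines are of the second kind.* All $K_j$ are orthogonal to $\operatorname{range}Z$. For either kind, $\dim K_j\ge\kappa(1-k_j/k)$, and these bounds sum to $(N-1)\kappa$. Thus $d-n\ge(N-1)(\kappa-q)$.
- *Exactly one is of the second kind.* The other $N-1$ subspaces give $d-n\ge(N-1)(n-k)-(N-2)q$.
- *None is of the second kind.* By (11) and Part 2 of Lemma 2.1, every $E_j$ is orthogonal to $ZW$. Thus $d-k\ge N(n-k)-(N-1)q$.

Each inequality implies the theorem. ∎

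### 5.4 Inexact and degenerate master problems

In this section we drop Definition 3.1 and keep only the additive form (5), with real-valued terms and $w$ in a fixed set $\mathcal W\subset\mathbb R^d$.

Fix a small $r>0$. Let $\Theta$ consist of the perturbations with shifts $\|a_i\|\le2r$ and tilts $\|b_i\|\le r$. We say that $\phi_i$ has *curvature at most $\Gamma\ge0$* at $\theta_i=(a_i,b_i)$, where $\|a_i\|\le r$, if

$$\phi_i((a_i+s,b_i),w)+\phi_i((a_i-s,b_i),w)-2\phi_i((a_i,b_i),w)\le\Gamma\|s\|^2$$

for all $\|s\|\le r$ and $w\in\mathcal W$. In IPD and PDD, $\phi_i$ depends on $a_i$ and $z$ only through $z-a_i$, so this is the curvature in the targets.

Below, $C\ge1$ denotes constants that depend only on problem (1) and $r$.

**Lemma 5.4** *Suppose $\Psi\ge v-\delta$ on $\Theta\times\mathcal W$. Let $\theta,\theta'\in\Theta$ have shifts of norm at most $\min\{r,\delta\}$ and tilts $b_j,b_j'\in W_{-j}$. Suppose each $\phi_i$ has curvature at most $\Gamma$ at $\theta_i$. If some $w$ satisfies both $\Psi(\theta,w)\le v(0)+\delta$ and $\Psi(\theta',w)\le v(0)+\delta$, then*

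$$\max_j\|b_j-b_j'\|^2\le C(1+\Gamma)\delta .$$

**Proof:** Let $j$ attain $D=\max_j\|b_j-b_j'\|$. Choose $i\ne j$ such that $e=P_i(b_j-b_j')$ has norm at least $D/N$.

Exchange the $j$th components of $\theta$ and $\theta'$ to obtain $\hat\theta$ and $\hat\theta'$. By Lemma 2.1, $v=v(0)$ when the shifts vanish and the tilts lie in $W$. Hence $v(\hat\theta')\ge v(0)-C\delta$. Additivity now gives

$$\Psi(\hat\theta,w)=\Psi(\theta,w)+\Psi(\theta',w)-\Psi(\hat\theta',w)\le v(0)+C\delta .$$

The perturbations $\theta$ and $\hat\theta$ have the same $i$th component. Add $s$ to the $i$th shift of $\theta$ to obtain $\theta^+$, and subtract $s$ from that of $\hat\theta$ to obtain $\theta^-$. The curvature bound and $\Psi\ge v-\delta$ yield

$$v(\theta^+)+v(\theta^-)\le2v(0)+C\delta+\Gamma\|s\|^2 .$$

Removing the original shifts changes the left side by at most $C\delta$. Taylor's theorem in $s$, with (3) and Part 1 of Lemma 2.1, then gives

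$$v(\theta^+)+v(\theta^-)\ge2v(0)+s^Te-C\|s\|^2-C\delta .$$

Thus $s^Te\le(\Gamma+C)\|s\|^2+C\delta$. Taking $s$ in the direction of $e$, with norm $D/(2N(\Gamma+C))\le r$, proves the claim. ∎

**Theorem 5.5** *Let $k\ge1$ and $d<n+(N-1)k$. Suppose every $\phi_i$ has curvature at most $\Gamma$ whenever $\|a_i\|,\|b_i\|\le r$. Suppose $w(\theta)$ minimizes $\Psi(\theta,\cdot)$ over $\mathcal W$ and is continuous on $\Theta$. If some map $\pi$ satisfies*

$$\|\pi(w(\theta))-x(\theta)\|\le\delta,\qquad|\Psi(\theta,w(\theta))-v(\theta)|\le\delta\qquad(\theta\in\Theta),$$

*then $\delta\ge c/(1+\Gamma)$, where $c>0$ depends only on problem (1) and $r$.*

**Proof:** We may assume $\delta<r$. Consider the perturbations with a common shift $a$ and tilts $b_j\in W_{-j}$ such that

$$\max\{\|a\|,\|b_1\|,\dots,\|b_N\|\}=r .$$

They form a sphere of dimension $n+(N-1)k-1\ge d$. By the Borsuk–Ulam theorem, $w(\theta)=w(-\theta)$ at some point of this sphere.

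By Lemma 2.1, $x(\pm\theta)=\pm a$ and $v(\pm\theta)=v(0)$. Hence $\|a\|\le\delta<r$, and some $\|b_j\|$ equals $r$. Lemma 5.4 with $\theta'=-\theta$ gives $4r^2\le C(1+\Gamma)\delta$. ∎

IPD attains this order. With its subproblems restricted to small closed neighborhoods of the shifted minimizer, it has $d=n$ and $\Gamma=2\gamma$. For large $\gamma$, classical penalty theory [9] gives a continuous minimizer and $\delta=O(1/\gamma)$.

The same lemma yields the exact bound without nondegeneracy, and without any regularity in the tilts.

**Theorem 5.6** *Let $w=(z,u)$ range over an open convex set $\mathcal W\subset\mathbb R^n\times\mathbb R^{d-n}$. Suppose $\phi_i(\theta_i,w)=\chi_i(b_i;z-a_i,u)$, where each $\chi_i(b_i;\cdot)$ has a Lipschitz continuous gradient on a convex domain. The dependence on $b_i$ may be arbitrary. Suppose that, for every $\theta\in\Theta$, the minimum of $\Psi(\theta,\cdot)$ equals $v(\theta)$ and is attained at a point with $z=x(\theta)$. Then $d\ge n+(N-1)k$.*

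**Proof:** Take zero shifts and tilts $b=(b_j)$ with $b_j\in W_{-j}$ and $\|b_j\|\le r$. For each $b$, choose a minimizer $(0,u(b))$. For each positive integer $L$, let $\mathcal B_L$ contain those $b$ whose $N$ Lipschitz constants are at most $L$.

Let $b,b'\in\mathcal B_L$. The master gradient vanishes at a minimizer, so

$$\Psi(b',(0,u(b)))\le v(0)+\delta,\qquad\delta=\tfrac12NL\|u(b)-u(b')\|^2 .$$

Lemma 5.4 gives $\|b-b'\|\le C_L\|u(b)-u(b')\|$ for a constant $C_L$. Hence $\mathcal B_L$ is a Lipschitz image of a subset of $\mathbb R^{d-n}$.

If $d-n<(N-1)k$, each $\mathcal B_L$ has measure zero in $\prod_jW_{-j}$. This is impossible, because these countably many sets cover a ball. ∎

### 5.5 Summary

**Theorem 5.7** *Let $(x^*,y^*)$ be a nondegenerate minimizer of (1) with defect $k$.*

1. *The minimum size of a fully exact decomposition of index zero is $n+(N-1)k$.*
2. *If each $\nabla_{y_i}\hat c_i$ has locally constant rank, every exact decomposition of index zero has size at least $n+(N-1)\min\{k,n-k\}$. This size is attained if $k\le n/2$ or the active constraints are affine.*
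3. *There is a fully exact decomposition of size $n+k$ and index $k$. If some $k_j$ is zero, and in particular if $N>n$, no fully exact decomposition of any index is smaller.*

**Proof:** Part 1 follows from Theorem 4.2 with $p=k$ and Theorem 5.2. Part 2 follows from Theorems 4.2, 4.6 and 5.3. Part 3 follows from Theorems 4.5 and 5.2. ∎

## 6 An Example

Let $x=(x_1,x_2)$. The first discipline minimizes a local variable $y$ subject to $0\le y\le x_2$. Each of the others has the objective $\tfrac12x_1^2+x_2$ and no constraints. The minimizer is the origin. It is nondegenerate and has $k=1$, because the first discipline imposes $x_2\ge0$.

IPD returns $z_2=-(N-1)/(2\gamma)$, which is infeasible for every $\gamma$.

For PDD, take $U=(0,1)^T$ and put $t_j=1+\lambda_j$ for $j\ge2$. Near the solution,

$$\Psi=\frac{N-1}2z_1^2+(\rho+2)\gamma z_2^2+z_2\sum_{j\ge2}t_j+\frac{\rho-1}{8\gamma}\sum_{j\ge2}t_j^2 .$$

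For any $\gamma>0$, the origin is a nondegenerate minimizer once $\rho>1$ and $(\rho+2)(\rho-1)>2(N-1)$. This master has $N+1$ variables. By Theorem 5.3, no exact decomposition of index zero has fewer, even if its optimal value is allowed to be wrong.

The saddle function of Theorem 4.5 is

$$\frac{N-1}2z_1^2+(N-1-\lambda_1)z_2+\gamma z_2^2,$$

which has three variables for every $N$.

## 7 Conclusion

Near a nondegenerate minimizer, a smooth additive master problem can return the exact design and optimal value with fixed penalty parameters. If it is an unconstrained minimization, it needs exactly $N-1$ additional variables for each rank by which the SLICQ fails. A smaller master must give up one of the requirements. Penalty and barrier formulations give up exactness, while the formulation of Theorem 4.5 gives up minimization. The same conclusions apply to two-stage stochastic programs of the form (1), with scenarios in place of disciplines.

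Our lower bounds do not cover masters that combine the disciplinary answers nonlinearly. We have not determined the minimum size for indices strictly between $0$ and $k$. The minimum size of a decomposition that is only required to be exact also remains open when $k>n/2$ and the constraints are nonlinear, or when the constant rank assumption fails. We have not tested PDD numerically.

## A Optimality Conditions

Consider $\min_uf(u,t)$ subject to $g(u,t)\ge0$, with parameter $t$ and Lagrangian $\mathcal L=f-\mu^Tg$. A *KKT pair* $(u,\mu)$ satisfies $\nabla_u\mathcal L=0$, $g\ge0$, $\mu\ge0$ and $\mu^Tg=0$. It is *nondegenerate* if:

- the gradients of the active constraints $\hat g$ with respect to $u$ are linearly independent;
- the multipliers of the active constraints are positive;
- $\nabla^2_{uu}\mathcal L$ is positive definite on $\ker\nabla_u\hat g$.

We use the standard sensitivity theorem [8], which follows from the implicit function theorem and differentiation of the KKT equations.

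**Theorem A.1** *Let $f$ and $g$ be three times continuously differentiable, with a nondegenerate KKT pair at $t_0$. For $t$ near $t_0$ there is a locally unique KKT pair $(u(t),\mu(t))$. It is twice continuously differentiable, nondegenerate, and has the same active set, and $u(t)$ is a strict local minimizer. The value $f^*(t)$ is three times continuously differentiable, with $\nabla f^*=\nabla_t\mathcal L$ and*

$$\dot t^T\nabla^2f^*\,\dot t=\min_{\dot u}\big\{(\dot u,\dot t)^T\nabla^2_{(u,t)}\mathcal L\,(\dot u,\dot t):\ \nabla_u\hat g\,\dot u+\nabla_t\hat g\,\dot t=0\big\}.$$

*The unique minimizer is $\dot u=Du(t)\,\dot t$.*

**Lemma A.2** *Let $f$ and $g\ge0$ be continuous on a compact set, with $f>0$ wherever $g=0$. Then $f+\rho g>0$ on that set for all large $\rho$. In particular, this applies to quadratic forms on the unit sphere of a subspace.*

**Proof:** On the compact set where $f\le0$, the function $f$ is bounded and $g$ is bounded away from zero. ∎
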